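# Generalizing a randomized trial with an anonymous registry

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for generalizing a randomized trial usually require an observational sample with a known design and a trial that measured all relevant effect modifiers. We show that either requirement can be dropped when the observational sample is a registry containing some of the trial participants, even if nobody knows which ones. We assume bounded outcomes, Bernoulli randomization, a loglinear sampling score and generalizability of the conditional treatment effect. The two files must agree on the treatment and on a discrete covariate profile of each shared patient. To drop the known design, we also assume that trial entry and registry capture are conditionally independent.

Let $n$ be the expected trial size, let $k\ge1$ bound the expected number of patients per profile, and let $\varepsilon\in[1/k,1]$ bound the error of working models for the registry. Under regularity conditions, the minimax root mean squared error in both problems has order $\min[1,\{(k+k^2\varepsilon^2)/n\}^{1/2}]$, and calibration weighting attains it. If a registry of unknown design reports only covariates, the minimax error over populations of unrestricted size is at least of order $\min(1,k/\log n)$. For the unknown-design problem with random profiles, stratified participation, a finite-valued outcome and a vanishing trial fraction, we derive the semiparametric efficiency bound and attain it without tuning parameters.

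## 1 Introduction

Patients who enter a randomized controlled trial (RCT) often differ from those who will later receive the treatment. A common remedy is to weight the trial toward an observational study (OS) that represents the target population (Cole and Stuart, 2010; Dahabreh et al., 2019). Lee et al. (2023) do this by entropy calibration (Hainmueller, 2012), and they derive an efficiency bound and an augmented estimator.

Their theory requires known design weights for the OS. Their application uses the National Cancer Database, which covers about 70% of US cancer cases and has no design weights. Calibration can also adjust only for covariates found in both files, so variables recorded by the registry alone go unused. Finally, they note that a trial and a registry may share patients who cannot be identified. They treat this as a complication for variance estimation and leave it to future work.

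We show that such overlap can resolve each of the first two difficulties. If we knew which registry records belonged to trial participants, we could estimate the probability of participation within the registry, however the registry had been assembled. In an anonymous registry, many records may look like any given participant. But the participant's random assignment changes the number of treated patients among those records if, and only if, the participant is one of them. This yields an unbiased estimate of each record's participation indicator, which can be placed in a calibration equation.

Ferman and Finamor (2026) recently showed that randomization permits unbiased estimation of the sample average treatment effect when links to outcome records are ambiguous. Our starting identity, Lemma 1, is a form of their idea. We use it to learn how the trial was selected, and we determine how well any method can then estimate the effect in a larger population.

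Under the assumptions of Section 2, which include a loglinear sampling score, Theorems 1 and 2 give the minimax rate up to constants. With no model for treatment or outcome in the registry, uniformly consistent estimation is possible exactly when $k=o(n^{1/2})$. With sufficiently accurate working models, the threshold is $k=o(n)$. Theorem 3 shows that the recorded treatments are essential. Without them, the worst-case error under an unknown design is at least of order $1/\log n$, even for $k=1$.

Theorems 4 and 5 give the exact asymptotic cost of an unknown design under the stratified model of Assumption 6. The cost is governed by an effective coverage of the registry. In a 1:1 trial, this is the $R^2$ with which the registry predicts a participant's random assignment.

## 2 Basic Setup

### 2.1 Notation: causal effects and two unlinked files

The population consists of a Poisson number of independent and identically distributed patients, with unknown mean $N$. Each patient has a profile $X$ taking finitely many values, further baseline covariates $W$, a binary treatment $A$, and potential outcomes $Y(0),Y(1)\in[0,1]$. Let $\delta$ indicate trial participation and $\tilde\delta$ registry capture. A patient may have $\delta=\tilde\delta=1$.

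We observe two unordered files without identifiers,
$$
\{(X_i,A_i,Y_i):\delta_i=1\}\quad\text{and}\quad\{(X_j,W_j,A_j,Y_j):\tilde\delta_j=1\}.
$$
Sums over $i$ run over the trial file and sums over $j$ over the registry file. The observed file sizes are $\hat n$ and $\hat m$. Write $n=NP(\delta=1)$ for the expected trial size and $\nu_x=NP(X=x)$ for the expected size of profile $x$. The set of profiles and all distributions may change with $n$.

We study two problems.

* **Problem I (unknown registry design).** The target is $\tau_0=E\{Y(1)-Y(0)\}$, and the capture probability $\rho(x)=P(\tilde\delta=1\mid X=x)$ is unknown. Here $W$ is absent, and our estimators do not use the registry's outcomes.
* **Problem II (effect modifiers missing from the trial).** The target is $\tau_{\rm reg}=E\{Y(1)-Y(0)\mid\tilde\delta=1\}$. Both participation and the treatment effect may depend on $W$.

### 2.2 Identification assumptions

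**Assumption 1 (Consistency).** $Y=Y(A)$, and a patient in both files has the same $(X,A,Y)$ in each.

**Assumption 2 (Randomization).** Let $\mathcal F$ contain every patient's $\{X,W,Y(0),Y(1),\delta,\tilde\delta\}$ and the treatments of all nonparticipants. Given $\mathcal F$, the participants' treatments are independent Bernoulli$(\pi_A)$ variables, with $\pi_A\in(0,1)$ known.

**Assumption 3 (Problem I).**

1. $E\{Y(1)-Y(0)\mid X,\delta=1\}=E\{Y(1)-Y(0)\mid X\}$.
2. $\delta$ and $\tilde\delta$ are independent given $X$.
3. $\pi_\delta=P(\delta=1\mid X)=(n/N)\exp\{\eta^\top g(X)\}$ for a known function $g$.

**Assumption 4 (Problem II).**

1. $E\{Y(1)-Y(0)\mid X,W,\tilde\delta=1,\delta=1\}=E\{Y(1)-Y(0)\mid X,W,\tilde\delta=1\}$.
2. $\pi_\delta=P(\delta=1\mid X,W,\tilde\delta=1)=(n/N)\exp\{\eta^\top g(X,W)\}$ for a known function $g$.

Parts 1 and 3 of Assumption 3 are the generalizability and loglinear assumptions of Lee et al. (2023). Part 2, the usual capture–recapture condition, replaces their known design. Assumption 4 is the corresponding model within the registry, and it requires no independence between participation and capture. We do not model the profile frequencies, the capture probability or the treatment effect. Treatment outside the trial may be confounded in any way.

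### 2.3 Existing estimation methods

Calibrating the trial to the unweighted registry aims at the wrong population in Problem I, and it cannot balance $W$ in Problem II. Nor can Problem I be solved from the two covariate distributions. Multiplying $\nu_x$ by $\exp\{t^\top g(x)\}$, and dividing $\pi_\delta$ and $\rho$ by the same factor, leaves both distributions unchanged but generally changes $\tau_0$.

With linked files, Problem I is a capture–recapture problem (Das et al., 2021), and Problem II is a nested trial design (Dahabreh et al., 2019). Without links, one might treat matching profiles as duplicates. But when $\nu_x\rho(x)$ is of order one or more, a participant who is absent from the registry still has a match with probability bounded away from zero.

## 3 Calibration Weighting Without Linkage

### 3.1 The estimators

Put $p_1=\pi_A$ and $p_0=1-\pi_A$, and define
$$
\xi_i=\frac{A_i}{p_1}-\frac{1-A_i}{p_0},\qquad S_x=\sum_{i:X_i=x}\xi_i .
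$$
Thus $S_x$ is the chance imbalance between the trial arms in profile $x$.

**Lemma 1.** Under Assumptions 1 and 2, for every registry patient $j$ and every bounded $h$,
$$
E\{S_{X_j}h(X_j,W_j,A_j,Y_j)\mid\mathcal F\}=\delta_j\big[h\{X_j,W_j,1,Y_j(1)\}-h\{X_j,W_j,0,Y_j(0)\}\big].
$$

Let $\tilde e(X,W)$ and $\tilde\mu(X,W)$ be fixed functions with values in $[0,1]$. They serve as working models for treatment and outcome in the registry, and constants are allowed. Define
$$
L_j=S_{X_j}(A_j-\tilde e_j).
$$
By Lemma 1, $E(L_j\mid\mathcal F)=\delta_j$ for any choice of $\tilde e$.

We can therefore calibrate the unseen participants within the registry to the whole registry. With $\tilde g=\hat m^{-1}\sum_jg_j$, the balancing constraint is
$$
\sum_jL_jq_jg_j=\tilde g,\qquad q=\hat n^{-1}\exp(\lambda^\top g). \tag{1}
$$
Since $L_j$ can be negative, we define $\hat\lambda$ as a minimizer of
$$
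\hat G(\lambda)=\hat n^{-1}\sum_jL_j\exp(\lambda^\top g_j)-\lambda^\top\tilde g
$$
over $\|\lambda\|\le2B$, with $B$ as in Assumption 5 below. Any interior minimizer solves (1). With $\hat q=\hat n^{-1}\exp(\hat\lambda^\top g)$, the calibration weighting estimators are
$$
\hat\tau^{\rm I}=\frac{\sum_i\hat q_i\xi_iY_i}{\sum_i\hat q_i},\qquad
\hat\tau^{\rm II}=\sum_j\hat q_jS_{X_j}(Y_j-\tilde\mu_j). \tag{2}
$$
We truncate both to $[-2,2]$ and set them to zero if a file is empty.

For variance estimation, give each record a residual. In Problem I, trial records have $\hat o_i=\hat q_i(\xi_iY_i-\hat\tau^{\rm I})/\sum_{i'}\hat q_{i'}$. In Problem II, registry records have $\hat o_j=\hat q_j\{S_{X_j}(Y_j-\tilde\mu_j)-\hat\tau^{\rm II}L_j\}$. Put $\hat\beta=(\sum_jL_j\hat q_jg_jg_j^\top)^{-1}\sum\hat o\,g$. The sandwich estimator, clustered by profile, is
$$
\hat V=\sum_x\hat\psi_x^2,\qquad
\hat\psi_x=\sum_{X=x}\hat o-\hat\beta^\top\sum_{j:X_j=x}(L_j\hat q_j-\hat m^{-1})g_j .
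$$

**Assumption 5 (Regularity).**

1. The vector $g$ has at most $B$ coordinates, the first equal to one. Also $\|g\|\le B$, $\|\eta\|\le B$ and $E(\tilde\delta gg^\top)\succeq B^{-1}I$.
2. $\nu_x\le k$ for all $x$, where $k\ge1$.
3. $|\tilde e-E(A\mid X,W,\tilde\delta=1)|\le\varepsilon$. In Problem II, also $|\tilde\mu-E(Y\mid X,W,\tilde\delta=1)|\le\varepsilon$.

Part 3 is vacuous when $\varepsilon=1$. Part 1 allows the registry to miss some profiles entirely. In this section, $c$ and $C$ are positive constants depending only on $B$ and $\pi_A$, and
$$
\kappa^2=k+k^2\varepsilon^2,\qquad r=\kappa/n^{1/2}.
$$

**Theorem 1 (Rate and asymptotic normality).** Suppose Assumptions 1, 2 and 5 hold. Let $(\hat\tau,\tau)$ be $(\hat\tau^{\rm I},\tau_0)$ under Assumption 3, or $(\hat\tau^{\rm II},\tau_{\rm reg})$ under Assumption 4.

(i) $E(\hat\tau-\tau)^2\le Cr^2$.

(ii) If $r\to0$, then $\hat\tau-\tau=\sum_x\psi_x+O_p(r^2)$. The $\psi_x$, defined in (S3), are independent, and their sum has mean zero.

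(iii) Suppose also that $\sigma^2=V(\sum_x\psi_x)$ satisfies $\liminf\sigma/r>0$. Then $(\hat\tau-\tau)/\sigma\to\mathcal N(0,1)$ in distribution, and Wald intervals based on $\hat V$ have at least nominal asymptotic coverage. If in addition $n/N\to0$, then $\hat V/\sigma^2\to1$ in probability.

For bounded $k$, both problems thus have the root-$n$ rate. Consistency persists when $k$ grows with $r\to0$, although each participant may then have many indistinguishable matches.

### 3.2 Minimax optimality

Let $\mathcal M_{\rm I}(n,k,\varepsilon)$ contain all populations, with their functions $(g,\tilde e,\tilde\mu)$, that satisfy Assumptions 1, 2, 3 and 5 and have expected trial size at least $n$. Define $\mathcal M_{\rm II}(n,k,\varepsilon)$ with Assumption 4 in place of Assumption 3. We take $B$ to be a sufficiently large constant. Estimators may use both files in full, as well as $(g,\tilde e,\tilde\mu)$.

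**Theorem 2 (Minimax rate).** For $n\ge1$, $k\ge1$ and $1/k\le\varepsilon\le1$, and for either class $\mathcal M$ with its target $\tau$,
$$
c\min\Big(1,\frac{k+k^2\varepsilon^2}{n}\Big)\le\inf_{\hat\tau}\sup_{\mathcal M}E(\hat\tau-\tau)^2\le C\min\Big(1,\frac{k+k^2\varepsilon^2}{n}\Big).
$$
The lower bound already holds on populations with $N$ of order $nk$, or of any prescribed larger order.

The term $k$ comes from Poisson noise among the other patients in a profile. The term $k^2\varepsilon^2$ comes from differences between profiles that the working models fail to predict.

Duplicates also create correlation between the profile counts of the two files. One might hope to solve Problem I from this correlation, with a registry that reports only covariates. The next theorem shows how little it provides.

**Theorem 3 (Necessity of the recorded treatment).** In Problem I, suppose the registry reports only $X$. Let $n\ge C$, $k\ge1$ and $0\le\varepsilon\le1$.

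(i) On populations with $N$ of order $n^2k$, and hence on the whole class,
$$
\inf_{\hat\tau}\sup_{\mathcal M_{\rm I}}E(\hat\tau-\tau_0)^2\ge c\min\{1,(k/\log n)^2\}.
$$

(ii) If $N_*\ge C\max(n,k)$ and $k\ge C\log N_*$, then the minimax risk is at least $c$ on populations with $N$ of order $N_*$.

For example, let $N$ have order $n^{3/2}$, and let $k$ be a large multiple of $\log n$. No estimator based on the trial file and the registry's covariates is uniformly consistent. Once the registry's treatments are supplied, $\hat\tau^{\rm I}$ has error $O_p(n^{-1/2}\log n)$.

## 4 Semiparametric Efficient Estimator

### 4.1 Efficiency bound

We now find the optimal constant in Problem I for a trial that is a small part of the population. Each profile has its own nuisance parameters and only a few observations, so we treat these parameters as draws from an unknown distribution.

**Assumption 6 (Random profiles and stratified participation).** There are $K\to\infty$ profiles. Each draws a mark independently from a fixed unknown law $G$. The mark consists of:

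* an observed stratum $s$, from a finite set of strata of positive probability;
* the expected numbers $v=(v_0,v_1)$ of registry patients whose routine care would be control and treatment;
* the expected number $z>0$ of patients outside the registry;
* the laws $F_a^{\rm in}$ and $F_a^{\rm out}$ of $Y(a)$ inside and outside the registry.

The size $\nu=v_0+v_1+z$ is bounded, and $v$ has a Lebesgue density given $s$. The outcome takes finitely many values, each with positive probability under every $F_a^{\rm in}$ and $F_a^{\rm out}$. Patients in stratum $s$ enter the trial independently of their other characteristics, with unknown probability $\pi_s=t_Kc_s$. Here $c_s>0$ is fixed, $t_K\to0$ and $Kt_K\to\infty$. The registry reports $(X,A)$.

Coverage, routine treatment and the treatment effect can all vary between profiles within a stratum. In this section $n$ and $\tau_0$ refer to the superpopulation defined by $G$. The average effect given the marks differs from $\tau_0$ by $O_p(K^{-1/2})=o_p(n^{-1/2})$. Let $Q_s$ and $R_s$ be the shares of stratum $s$ in the expected population size and the expected trial size.

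Let $M_x=(M_{x0},M_{x1})$ count the control and treated registry records in profile $x$. Write $1_a$ for the unit vector of arm $a$, and ${\rm Po}(m;v)$ for the probability function of independent Poisson counts with means $v$. For a participant in stratum $s$, the triple $(A,Y,M_X)$ has the limiting law
$$
P_s(a,y,m)=p_a\frac{E_G\{(v_0+v_1)F_a^{\rm in}(y){\rm Po}(m-1_a;v)+zF_a^{\rm out}(y){\rm Po}(m;v)\mid s\}}{E_G(\nu\mid s)}. \tag{3}
$$
With $E_s$ denoting expectation under (3), define
$$
b_s(M)=\frac{E_s(\xi\mid M)}{E_s(\xi^2\mid M)},\qquad
\mu_s(M)=\frac{E_s(\xi^2Y\mid M)}{E_s(\xi^2\mid M)},\qquad
\rho_s^*=E_s\{\xi b_s(M)\}.
$$
We call $\rho_s^*$ the effective coverage. It is positive, and it is at most the actual coverage $E_G(v_0+v_1\mid s)/E_G(\nu\mid s)$. When $\pi_A=1/2$, it equals $V_s\{E_s(A\mid M)\}/V_s(A)$. Finally, put
$$
D_s=E_s[\xi\{Y-\mu_s(M)\}]-\tau_0,\qquad
\phi_s=\xi\Big\{Y-\mu_s(M)-\frac{D_s}{\rho_s^*}b_s(M)\Big\}-\tau_0 .
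$$

A submodel multiplies $\pi_s$ by $1+\theta\alpha_s$, $z$ by $1+\theta\beta$, and each outcome law $F(y)$ by $1+\theta\gamma_F(y)$. Here $\beta$ and $\gamma_F$ are bounded functions of the mark, and $\sum_yF(y)\gamma_F(y)=0$.

**Theorem 4 (Semiparametric efficiency bound).** Under Assumptions 1, 2 and 6, every sequence of estimators satisfies
$$
\sup_{\text{submodels}}\ \lim_{\zeta\to\infty}\liminf_{K\to\infty}\sup_{|\theta|\le\zeta n^{-1/2}}nE_\theta\{\hat\tau-\tau_0(\theta)\}^2\ \ge\ V_{\rm eff}=\sum_s\frac{Q_s^2}{R_s}E_s(\phi_s^2).
$$
If the law of $Y(a)$ depends only on the stratum, with variance $\sigma_{as}^2$ and average effect $\tau_s$, then
$$
V_{\rm eff}=\sum_s\frac{Q_s^2}{R_s}\Big\{\frac{\sigma_{1s}^2}{\pi_A}+\frac{\sigma_{0s}^2}{1-\pi_A}+\Big(\frac1{\rho_s^*}-1\Big)(\tau_s-\tau_0)^2\Big\}. \tag{4}
$$

The first two terms of (4) are the trial's contribution to the bound of Lee et al. (2023). The third is the entire cost of knowing neither the registry's design nor the links.

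### 4.2 Augmented calibration weighting estimator

For a function $b$ of the counts and a registry record $j$, let
$$
\Delta_jb=b(M_{X_j}-1_{A_j}+1_1)-b(M_{X_j}-1_{A_j}+1_0).
$$
This is the change in $b$ when record $j$ is switched from control to treatment. For every bounded $b$, Section S5 proves the exact balancing identity
$$
E\sum_{i\in s}\xi_ib(M_{X_i})=\pi_sE\sum_{j\in s}\Delta_jb. \tag{5}
$$

Estimate $b_s(m)$ by $\hat b_s(m)=\sum\xi_i/\sum\xi_i^2$, and $\mu_s(m)$ by $\hat\mu_s(m)=\sum\xi_i^2Y_i/\sum\xi_i^2$. These sums run over participants in stratum $s$ with $M_{X_i}=m$. Any ratio with a zero denominator is set to zero. The sample version of (5) gives the weights
$$
\hat q_s=\sum_{j\in s}\Delta_j\hat b_s\Big/\sum_{i\in s}\xi_i\hat b_s(M_{X_i}).
$$
With $\hat n_s$ participants in stratum $s$, the augmented calibration weighting estimator is
$$
\hat\tau^{\rm ACW}=\frac{\sum_s\big[\hat q_s\sum_{i\in s}\xi_i\{Y_i-\hat\mu_s(M_{X_i})\}+\sum_{j\in s}\Delta_j\hat\mu_s\big]}{\sum_s\hat q_s\hat n_s}. \tag{6}
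$$
Like the estimator of Lee et al. (2023), it adds weighted trial residuals to a registry total of predicted contrasts. Here the outcome is regressed on the registry counts of the participant's profile.

**Theorem 5 (Efficiency).** Under Assumptions 1, 2 and 6, $n^{1/2}(\hat\tau^{\rm ACW}-\tau_0)\to\mathcal N(0,V_{\rm eff})$ in distribution. The same holds along any submodel with $\theta_K\to0$, after centering at $\tau_0(\theta_K)$.

### 4.3 Related works

Ferman and Finamor (2026) is the closest work. Their target is the effect among the experimental units, or in a subpopulation that those units represent. Our targets involve patients whom the trial does not represent, so the selection mechanism must also be estimated. Independent random bits are likewise used to study membership inference in privacy audits (Steinke et al., 2023).

Capture–recapture without resolved links has been studied by Račinskij et al. (2019), using a probabilistic linkage model, and by Dasylva et al. (2024), using a model for the number of candidate links. Both restrict heterogeneity in capture. Theorem 3 shows how little the counts reveal when one list has unrestricted capture probabilities and the other has even two strata. Lahiri and Larsen (2005) correct regression estimates using linkage probabilities, and Robach et al. (2026) study causal inference from linked records. Saegusa (2019) allows unidentified duplicates when the sampling designs are known. Our lower bounds mix over the parameters of many cells, a device also used for discrete confounders by Zeng et al. (2024).

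## 5 Discussion

An anonymous registry that overlaps a trial carries information about how the trial was selected. Under the assumptions above, calibration recovers this information at the best possible rate, whatever the confounding of routine care.

The overlap must be real. The trial and the registry extract analyzed by Lee et al. (2023) cover different years, so our method would need registry records from the trial's accrual period. Their trial has 319 patients, so the profiles would also need to be fine. Any baseline variable common to both files can be added to $X$ to reduce $k$, provided the assumptions still hold. Part 2 of Assumption 3 needs particular scrutiny when trial centers report to the registry more reliably than other hospitals do.

We have not treated recording errors, noncompliance, blocked randomization or nonparametric sampling scores. The efficiency bound covers Problem I only, and we have not studied finite-sample performance numerically.

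---

# Supplementary Material

Sections S1–S5 prove Theorems 1–5 in order. Throughout, data from different profiles are independent because the population is Poisson.

## S1 Proofs of Lemma 1 and Theorem 1

### S1.1 Proof of Lemma 1

Given $\mathcal F$, the variable $\xi_i$ has mean zero and is independent of every other patient's record. Hence only patient $j$'s own term in $S_{X_j}$ contributes, and this term is present exactly when $\delta_j=1$. The claim follows from $E\{\xi f(A)\}=f(1)-f(0)$. ∎

### S1.2 Moment bounds

Let $u_x$ be the expected number of participants in profile $x$. Then $u_x\le k\le\kappa^2$ and $\sum_xu_x=n$.

**Lemma S1.** Let $H_x=\sum_{j:X_j=x}h_j$, where $h$ is a function of the record with $|h|\le1$ and $|E(h\mid X=x,\tilde\delta=1)|\le\varepsilon$. For $q=2,4$,
$$
E(S_xH_x)^q\le C(u_x+u_x^{q/2})\kappa^q.
$$

*Proof.* The pair $(S_x,H_x)$ is compound Poisson. Its joint cumulant of order $(a,b)$ is $\nu_xE\{(\delta\xi)^a(\tilde\delta h)^b\mid X=x\}$. This vanishes for $(a,b)=(1,0)$. Its absolute value is at most $Cu_x$ if $a\ge1$. It is at most $\kappa^b$ if $a=0$, because $k\varepsilon\le\kappa$ and $1\le k\le\kappa^2$.

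Expand the moment as a sum, over partitions of its $2q$ factors, of products of cumulants. Consider a nonzero term with $t_1$ blocks containing exactly one factor $S_x$ and $t_2$ blocks containing several. Each of the $t_1$ blocks must also contain a factor $H_x$. The term is therefore at most $Cu_x^{t_1+t_2}\kappa^{q-t_1}$ in absolute value.

If $u_x\le1$, this is at most $Cu_x\kappa^q$, since $t_1+t_2\ge1$. If $u_x>1$, use $u_x^{t_1/2}\le\kappa^{t_1}$ and $t_1/2+t_2\le q/2$ to obtain $Cu_x^{q/2}\kappa^q$. ∎

Let $f$ range over products of at most two coordinates of $g$. In both problems we need the sums
$$
\hat n/n,\qquad N^{-1}\sum_jf_j,\qquad n^{-1}\sum_jL_je^{\lambda^\top g_j}f_j .
$$
In Problem I we add $n^{-1}\sum_ie^{\lambda^\top g_i}f_i$ and $n^{-1}\sum_ie^{\lambda^\top g_i}f_i\xi_iY_i$. In Problem II we add $n^{-1}\sum_jS_{X_j}(Y_j-\tilde\mu_j)e^{\lambda^\top g_j}f_j$.

Write any one of these sums as $T(\lambda)=\sum_xT_x(\lambda)$. With suprema over $\|\lambda\|\le2B$, we claim that
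$$
E\sup|T-ET|^2+\sum_xE\sup T_x^2\le Cr^2,\qquad \sum_xE\sup T_x^4\le Cr^6. \tag{S1}
$$

First replace $e^{\lambda^\top g}f$ by any fixed function of $(X,W)$ bounded by one, and omit the suprema. For sums containing $S_x$, Lemma S1 gives
$$
\sum_xET_x^2\le C\kappa^2/n,\qquad \sum_xET_x^4\le C\kappa^4(1+k)/n^3\le Cr^6 .
$$
The other summands are bounded by a constant times a Poisson count, divided by $n$ or $N$. For $q=2,4$, a Poisson count with mean $u\le k$ has $q$th moment at most $Cuk^{q-1}$. Since $n\le N$, the same bounds follow. Independence then bounds $V(T)$.

To restore the suprema, expand $e^{\lambda^\top g}=\sum_\alpha\lambda^\alpha g^\alpha/\alpha!$ over multi-indices and apply Minkowski's inequality. This costs a constant factor, since $\sum_\alpha(2B^2)^{|\alpha|}/\alpha!\le C$. This proves (S1).

### S1.3 Proof of Theorem 1

**Part (i).** Let $Z$ be the total of $\sup|T-ET|$ over the finitely many sums above. Then $EZ^2\le Cr^2$.

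Put $\bar\rho=P(\tilde\delta=1)\ge1/B$. In both problems, $P(\delta=1\mid X,W,\tilde\delta=1)=(n/N)e^{\eta^\top g}$. By Lemma 1, the population version of $\hat G$ is
$$
G_0(\lambda)=E\{\tilde\delta e^{(\lambda+\eta)^\top g}\}-\lambda^\top E(\tilde\delta g)/\bar\rho .
$$
Its Hessian is at least $cI$ on the ball. Its gradient vanishes at $\lambda_0=-\eta-(\log\bar\rho)e_1$, where $e_1$ is the first coordinate vector. Also $\|\lambda_0\|\le B+\log B\le2B-1$.

Suppose $Z\le c_0$ for a small constant $c_0$. Then $\sup\|\nabla\hat G-\nabla G_0\|\le CZ$. Since $\hat G(\hat\lambda)\le\hat G(\lambda_0)$,
$$
c\|\hat\lambda-\lambda_0\|^2\le G_0(\hat\lambda)-G_0(\lambda_0)\le CZ\|\hat\lambda-\lambda_0\|. \tag{S2}
$$
Thus $\|\hat\lambda-\lambda_0\|\le CZ$.

By Lemma 1 and part 1 of Assumption 3 or 4, the population versions of (2) are
$$
\frac{E[e^{(\lambda+\eta)^\top g}\{Y(1)-Y(0)\}]}{Ee^{(\lambda+\eta)^\top g}}
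\quad\text{and}\quad
E[\tilde\delta e^{(\lambda+\eta)^\top g}\{Y(1)-Y(0)\}].
$$
They are Lipschitz in $\lambda$, and at $\lambda_0$ they equal $\tau_0$ and $\tau_{\rm reg}$. Hence $|\hat\tau-\tau|\le CZ$ when $Z\le c_0$. Otherwise, truncation gives $|\hat\tau-\tau|\le3\le3Z/c_0$. This proves (i).

**Part (ii).** Let $w=e^{-\eta^\top g}/n$. Put $o_i=w_i(\xi_iY_i-\tau)$ in Problem I, and $o_j=w_j\{S_{X_j}(Y_j-\tilde\mu_j)-\tau L_j\}/\bar\rho$ in Problem II. Define
$$
\psi_x=\sum_{X=x}o-\beta^\top\sum_{j:X_j=x}(L_jw_j-N^{-1})g_j,\qquad
\beta=\{E(\tilde\delta gg^\top)\}^{-1}E\sum o\,g. \tag{S3}
$$

When $Z\le c_0$, the minimizer $\hat\lambda$ is interior, so (1) holds, and truncation is inactive. Let $\tilde\lambda=\hat\lambda+e_1\log\{\hat mn/(N\hat n)\}$, so that $\tilde\lambda=-\eta+O(Z)$. Then $(\tilde\lambda,\hat\tau)$, substituted for $(-\eta,\tau)$, solves
$$
\sum_j(L_jw_j-N^{-1})g_j=0,\qquad\sum o=0 .
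$$
In Problem II, the second equation uses the first coordinate of (1).

The expectation of this system vanishes at $(-\eta,\tau)$. Its Jacobian there is block triangular, with diagonal blocks $E(\tilde\delta gg^\top)$ and $-1$, and lower block $E\sum o\,g^\top$. Within distance $O(Z)$ of that point, the sample Jacobian differs from this matrix by $O(Z)$. Taylor expansion gives $\hat\tau-\tau=\sum_x\psi_x+O(Z^2)$.

**Part (iii).** By (S1), $\sum_xE\psi_x^4\le Cr^6=o(\sigma^4)$. Lyapunov's theorem and (ii) give the normal limit.

Each $\hat\psi_x$ is a linear combination of the $T_x(\tilde\lambda)$. Its coefficients do not depend on $x$, and they are within $O(Z)$ of those expressing $\psi_x$ through the $T_x(-\eta)$. The $\lambda$-derivatives of the sums involved are also covered by (S1). Therefore $\sum_x(\hat\psi_x-\psi_x)^2=O_p(r^4)$.

The fourth-moment bound gives
$$
\sum_x\psi_x^2=\sigma^2+\sum_x(E\psi_x)^2+O_p(r^3).
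$$
Since $|E\psi_x|\le C\nu_x/N$, the middle term lies between $0$ and $Ck/N\le Cr^2n/N$. Both statements about $\hat V$ follow. ∎

## S2 Proof of Theorem 2

The upper bound follows from Theorem 1 and truncation.

For lower bounds we use Le Cam's method with two priors (Tsybakov, 2009, Chapter 2). Suppose the two mixture laws of the data are within total variation $1/2$. Suppose also that, outside events of prior probability at most $1/8$, the targets under the two priors lie in half-lines a distance $\Delta$ apart. Then the minimax risk is at least $c\Delta^2$. The squared Hellinger distance $H^2=\sum(p^{1/2}-q^{1/2})^2$ is subadditive over independent profiles, and total variation is at most $H$.

### S2.1 Information in one profile

In the next lemma, $i\in\mathcal I$ and $j\in\mathcal J$ index finitely many types of trial and registry records. The value $j=\varnothing$ means that a participant has no registry record.

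**Lemma S2.** Let $v_j=c_jk(1+\varepsilon U_j)$ for $j\in\mathcal J$, with constants $c_j>0$ and independent $U_j\sim{\rm Beta}(3,3)$. Given $v$, let $O_j$ and $J_{ij}$ be independent Poisson variables with means $v_j$ and $u\varphi_{ij}(v/k,\theta)$, where $u\le1$. Assume that:

* each $\varphi_{ij}$ either vanishes identically, or lies in $[c,C]$ and has first and second derivatives bounded by $C$;
* the second case holds for $j=\varnothing$;
* $\sum_{j\in\mathcal J\cup\{\varnothing\}}\varphi_{ij}$ does not depend on $\theta$.

Observe $T_i=\sum_{j\in\mathcal J\cup\{\varnothing\}}J_{ij}$ and $M_j=O_j+\sum_iJ_{ij}$ for $i\in\mathcal I$ and $j\in\mathcal J$. The Fisher information about $\theta$ in $(T,M)$ is at most $Cu/\kappa^2$.

*Proof.* A Poisson variable $O$ with mean $v$ satisfies
$$
\partial_vEf(O)=E\{f(O+1)-f(O)\},\qquad vEf(O+1)=E\{Of(O)\}. \tag{S4}
$$
Let $F(T,M)$ be bounded, and let a dot denote $\partial_\theta$. The first identity, together with $\sum_j\dot\varphi_{ij}=0$, gives
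$$
\partial_\theta EF=\sum_i\sum_{j\in\mathcal J}E\big[u\dot\varphi_{ij}\{F(T+1_i,M+1_j)-F(T+1_i,M)\}\big].
$$
Apply the second identity to $J_{i\varnothing}$, and put $\chi_{ij}=\dot\varphi_{ij}/\varphi_{i\varnothing}$. Then
$$
\partial_\theta EF=\sum_i\sum_{j\in\mathcal J}E\big[J_{i\varnothing}\chi_{ij}\{F(T,M+1_j)-F(T,M)\}\big]. \tag{S5}
$$
Whenever (S5) equals $E(F\Xi)$ for all bounded $F$, the score is $E(\Xi\mid T,M)$, and the information is at most $E\Xi^2$. We give two such representations. Both use $E(|J|^4\mid v)\le Cu$, where $|J|$ is the sum of all the $J_{ij}$.

First, apply (S4) to $O_j$. This gives $\Xi=\sum J_{i\varnothing}\chi_{ij}(O_j/v_j-1)$, so $E\Xi^2\le Cu/k$.

Second, the difference in (S5) has conditional expectation $\partial_{v_j}E(F\mid v,J)$ given $(v,J)$. Integrate by parts against the joint density $p(v,J)$, which vanishes at the endpoints of $v_j$. This gives
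$$
\Xi=-\sum J_{i\varnothing}\{\partial_{v_j}\chi_{ij}+\chi_{ij}\partial_{v_j}\log p(v,J)\}.
$$
Here $|\partial_{v_j}\chi_{ij}|\le C/k$ and $|\partial_{v_j}\log p(J\mid v)|\le C(1+|J|)/k$. The density of $v_j$ has Fisher information at most $C/(k\varepsilon)^2$. Hence $E\Xi^2\le Cu/(k\varepsilon)^2$.

The smaller of the two bounds is at most $Cu/\kappa^2$. ∎

Over $K$ such profiles, the laws at $0$ and $\theta$ satisfy $H^2\le CKu\theta^2/\kappa^2$. Take any integer $K\ge2n$, and set $u=n/K\le1/2$ and $\theta=c\min(1,r)$. Then $H\le1/2$. It remains to construct populations to which Lemma S2 applies and whose targets differ by $c\theta$. Both constructions have $N$ of order $Kk$.

### S2.2 Problem I

Use two strata $s=0,1$ of $K$ profiles each. Let $g=(1,s)^\top$, $Y(0)=0$ and $Y(1)=s$. Outcomes then carry no information, and $\tau_0$ is the population share of stratum 1.

Record types are treatment arms, and $c_a=p_a/8$. A profile in stratum 1 has $u$ expected participants and $k/\{2(1+\theta)\}$ expected nonparticipants, where $0\le\theta\le1/2$. Every patient in it is captured with probability
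$$
\rho=2(1+\theta)(v_0+v_1)/k\in[1/4,3/4].
$$
Routine treatment is $a$ with probability $v_a/(v_0+v_1)$. Stratum 0 is built in the same way, with $\theta=0$ under both hypotheses.

The expected number of registered nonparticipants in arm $a$ is $v_a$. Lemma S2 therefore applies, with $\varphi_{aa}=p_a\rho$ and $\varphi_{a\varnothing}=p_a(1-\rho)$.

Profile sizes lie in $[k/3,k]$. The sampling score is constant within strata and comparable across them. The treated fraction of each registry profile is within $\varepsilon$ of $\tilde e=\pi_A$. Thus every realization belongs to $\mathcal M_{\rm I}$. The size of each profile in stratum 1 decreases in $\theta$ at rate at least $2k/9$, so $\tau_0$ decreases by at least $c\theta$.

### S2.3 Problem II

Use $K$ profiles, binary $W$ and $Y$, and $g=(1,W)^\top$. Registry types are $j=(w,a,y)$, with $c_j=1/128$, and trial types are $(a,y)$. Let $v_{way}$ be the expected number of registered nonparticipants of each type, and put $\bar v_w=\sum_{a,y}v_{way}$.

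Registry patients with $W=w$ participate with odds $(1+w)u/k$. Among these participants, let $EY(0)=1/2$ and $EY(1)=1/2+\theta d_w$, where $0\le\theta\le1/8$ and
$$
d_0=\frac{2\bar v_1}{\bar v_0+2\bar v_1},\qquad d_1=-\frac{\bar v_0}{\bar v_0+2\bar v_1}.
$$
Each profile also has $u$ expected patients outside the registry. They all participate, and both their potential outcomes have mean $1/2$. Since $\sum_w(1+w)\bar v_wd_w=0$, the mean count of each trial type is free of $\theta$. Lemma S2 applies.

To satisfy Assumption 4, we give the nonparticipants the same average effect $\theta d_w$ by choosing their unobserved potential outcomes. Start with $Y(1)=Y(0)$. For $w=0$, change $Y(1)$ to one for a suitable fraction of those with $(A,Y)=(0,0)$. For $w=1$, change it to zero for a suitable fraction of those with $(A,Y)=(0,1)$. This is possible because $v_{way}/\bar v_w\ge1/7$, and it changes no observed record.

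Profile sizes are at most $k$, and $\bar v_w\ge k/32$. Both sampling scores and the overall trial fraction have order $u/k$. Among nonparticipants, the means of $A$ and $Y$ given $(X,W)$ are within $\varepsilon/4$ of $1/2$. Participants form a fraction at most $1/k\le\varepsilon$ of each registry group. Hence $\tilde e=\tilde\mu=1/2$ are within $\varepsilon$ of the truth, and every realization belongs to $\mathcal M_{\rm II}$.

The expected total effect among the registry patients of a profile is
$$
\theta\sum_w\{1+(1+w)u/k\}\bar v_wd_w=\theta\frac{\bar v_0\bar v_1}{\bar v_0+2\bar v_1}\ge ck\theta .
$$
Thus $\tau_{\rm reg}=0$ at $\theta=0$, and $\tau_{\rm reg}\ge c\theta$ otherwise. ∎

## S3 Proof of Theorem 3

Use two strata of $K$ profiles, with $g$ and the outcomes as in Section S2.2. Let routine treatment be Bernoulli$(\pi_A)$, so that $\tilde e=\pi_A$ is exact. Stratum 0 is the same under both hypotheses. The only informative data are then the trial and registry counts $(T,M)$ of each profile in stratum 1.

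### S3.1 Part (i)

Set
$$
K=\lceil C_1n^2\rceil,\qquad \omega=\frac{4n}{Kk},\qquad \Lambda=16\log n,\qquad \Delta=\frac{\min(1,k/\Lambda)}{16}.
$$
Let $v^\circ=k/16$, and let $p$ be the normal density with mean $v^\circ$ and variance $(v^\circ)^2/\Lambda$, truncated to $[v^\circ/2,3v^\circ/2]$. On this interval,
$$
D(v)=\frac{\{vp(v)\}'}{p(v)}=1-\frac{\Lambda v(v-v^\circ)}{(v^\circ)^2}
$$
satisfies $|D|\le\Lambda$. At the endpoints, $vp(v)\le C\Lambda^{1/2}n^{-2}$.

Under hypothesis $h\in\{0,1\}$, each profile in stratum 1 draws $v\sim p$, its expected number of registered nonparticipants. The odds of participation are $\omega_h=\omega(1+h\Delta)$. The expected number of nonparticipants is
$$
y_h(v)=\frac{k/4+h\Delta D(v)}{1+h\Delta}\in[3k/17,\,5k/16],
$$
and the capture probability is $v/y_h(v)\in[1/10,1]$. Stratum 0 follows hypothesis 0, so it alone has expected trial size $n$. Every realization belongs to $\mathcal M_{\rm I}$.

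The expected trial count $u_h(v)=\omega_hy_h(v)$ is at most $\bar u=\omega k=4n/K$. We bound $H^2$ for one profile according to the value of $T$.

For $T=0$, the probabilities are $\int e^{-u_h}{\rm Po}(m;v)p(v)\,dv$. Their ratio lies between $e^{-\bar u}$ and $e^{\bar u}$, so they contribute $O(\bar u^2)$. The event $T\ge2$ has probability $O(\bar u^2)$ under both hypotheses.

For $T=1$, the probabilities are
$$
\int e^{-u_h}\{(u_h-\omega_hv){\rm Po}(m;v)+\omega_hv\,{\rm Po}(m-1;v)\}p(v)\,dv .
$$
Dropping $e^{-u_h}$ changes them by $O(\bar u^2)$ in $\ell_1$. Now $u_1-u_0=\omega\Delta D$, $\omega_1-\omega_0=\omega\Delta$, and $\partial_v{\rm Po}(m;v)={\rm Po}(m-1;v)-{\rm Po}(m;v)$. The remaining difference between the hypotheses is therefore
$$
\omega\Delta\int\partial_v\{vp(v){\rm Po}(m;v)\}\,dv .
$$
This is a boundary term with $\ell_1$ norm at most $C\bar u\Lambda^{1/2}n^{-2}$.

Summing over profiles gives $H^2\le C(n^2/K+\Lambda^{1/2}/n)$. This is at most $1/4$ for large $C_1$ and $n$.

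Under hypothesis 0, $\tau_0=1/2$. Under hypothesis 1, the ratio of the size of stratum 1 to that of stratum 0 is
$$
\Big\{1-\frac{\Delta}{(1+\omega)(1+\Delta)}\Big\}\Big(1+\frac{4\Delta\bar D}{k}\Big),
$$
where $\bar D$ is the average of $D(v)$ over the $K$ profiles. The mean of $\bar D$ is $O(\Lambda^{1/2}n^{-2})$, and its variance is at most $\Lambda^2/K$. With probability tending to one, the ratio is at most $1-\Delta/2$, and then $\tau_0\le1/2-\Delta/8$. Le Cam's method proves (i).

### S3.2 Part (ii)

Set $K=\lceil N_*/k\rceil$, $\alpha=k/100$, $\pi_0=n/(10\alpha K)$ and $\pi_1=2\pi_0$. For large $C$, $\pi_0\le10^{-3}$. Profiles in stratum 0 have size $10\alpha$, coverage $1/10$ and sampling score $\pi_0$.

Each profile in stratum 1 draws independent Gamma$(\alpha,1)$ variables $v$ and $\Gamma$, conditioned on the event $\mathcal E$ that both lie in $[\alpha/2,2\alpha]$. Under hypothesis $h$, its sampling score is $\pi_h$ and its expected registry count is $v$. Its expected number of unregistered participants is
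$$
y_h=20\pi_0\alpha-2\pi_hv-\pi_{1-h}\Gamma>0 .
$$
The profile size $v+y_h/\pi_h$ lies in $[14\alpha,20\alpha]$ for $h=0$, and in $[7\alpha,10\alpha]$ for $h=1$. Every realization belongs to $\mathcal M_{\rm I}$, and the targets are separated by a constant.

Given $(v,\Gamma)$, for $z\in[0,1]$ and $t\in[-1,0]$,
$$
E\{z^M(1+t)^T\}=\exp[v\{z(1+\pi_ht)-1\}+y_ht].
$$
Outside $\mathcal E$, the value $y_h$ may be negative. The same formula then defines a signed measure of total mass norm at most $\exp\{2\max(-y_h,0)\}\le\exp\{8\pi_0(v+\Gamma)\}$. Averaging over the unconditioned gamma laws gives the generating function
$$
e^{20\pi_0\alpha t}\{(2-z)(1+\pi_0t)(1+\pi_1t)\}^{-\alpha},
$$
which is the same for $h=0$ and $h=1$.

Chernoff's bound gives $P(\mathcal E^c)\le4e^{-0.19\alpha}$. By the Cauchy–Schwarz inequality, the part of either signed mixture that comes from $\mathcal E^c$ has norm at most
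$$
2e^{-0.095\alpha}(1-16\pi_0)^{-\alpha}\le2e^{-\alpha/20}.
$$
The two laws of all the data are thus within total variation $CKe^{-k/2000}$. This is at most $1/2$ when $k\ge C\log N_*$, which proves (ii). ∎

## S4 Proof of Theorem 4

In Sections S4 and S5, constants may depend on $G$, the $c_s$ and the submodel, and $k$ bounds $\nu$. Let $n_s=nR_s$, and let $T_x$ be the number of participants in profile $x$.

### S4.1 Properties of $\rho_s^*$ and $\phi_s$

Let $f_a$ be the law of $M$ given $A=a$ under (3). Then
$$
\rho_s^*=\sum_m\frac{\{f_1(m)-f_0(m)\}^2}{f_1(m)/p_1+f_0(m)/p_0}.
$$
The mean treated counts under $f_1$ and $f_0$ differ by the actual coverage, so $\rho_s^*>0$. Each summand is at most $p_1(f_1-f_0)_++p_0(f_0-f_1)_+$. Hence $\rho_s^*$ is at most the total variation distance between $f_0$ and $f_1$. This distance is at most the coverage, because the two laws share the component from unregistered participants.

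For every square-integrable $b$, the definitions give
$$
E_s\{\xi^2(Y-\mu_s)b\}=0,\qquad E_s(\xi^2b_sb)=E_s(\xi b).
$$
Consequently,
$$
E_s\phi_s=0,\qquad E_s\{\phi_s\,\xi b(M)\}=0\ \text{ whenever }E_s\{\xi b(M)\}=0. \tag{S6}
$$

Suppose the outcome laws depend only on $s$. Then $E_s(Y\mid A,M)=\bar\mu+\tau_s/\xi$ for a constant $\bar\mu$, so $\mu_s=\bar\mu+\tau_sb_s$. Substitution gives
$$
\phi_s=\xi\{Y-E_s(Y\mid A)\}+(\tau_s-\tau_0)(1-\xi b_s/\rho_s^*).
$$
The two terms are orthogonal, and $E_s(1-\xi b_s/\rho_s^*)^2=1/\rho_s^*-1$. This proves (4).

### S4.2 Information and derivative along a submodel

Let $\bar P_{s,\theta}$ be (3) with $z$ and the outcome laws perturbed, but with the denominator held at $\theta=0$. Define the score
$$
\ell_s=\alpha_s+\partial_\theta\log\bar P_{s,\theta}\big|_{\theta=0}.
$$
It is bounded, and it is linear in $(\alpha_s,\beta,\gamma)$.

Consider the complete data of a profile: its unperturbed mark, the values $(\tilde\delta,A,Y)$ of its participants, and its counts of registered nonparticipants. Given the mark, these are independent Poisson counts. The participant means are $O(t_K)$ and have bounded logarithmic derivatives in $\theta$. The other means, $\{1-\pi_s(\theta)\}v_a$, have logarithmic derivatives $O(t_K)$.

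The complete-data score is thus at most $C\{T_x+t_K(1+|M_x|)\}$ in absolute value. The observed-data score is its conditional expectation and obeys the same bound. Hence the event $T_x\ne1$ contributes $O(t_K^2)$ to the information in a profile.

Now let $K\to\infty$ and $\theta\to0$. The probability of stratum $s$ and a single participant with data $(a,y,m)$ is $(n_s/K)\{P_s(a,y,m)+o(1)\}$. Its logarithmic derivative tends to $\ell_s(a,y,m)$. Bounded Poisson means justify dominated convergence in $m$. The total information $I_K(\theta)$ therefore satisfies
$$
I_K(\theta)/n\to I=\sum_sR_sE_s(\ell_s^2). \tag{S7}
$$

Next, $\int(\xi Y-\tau_0)\,d\bar P_{s,\theta}$ is the expected total of $Y(1)-Y(0)-\tau_0$ in a perturbed profile of stratum $s$, divided by the unperturbed $E_G(\nu\mid s)$. Also, $\int\xi b(M)\,d\bar P_{s,\theta}$ is free of $\theta$, because the terms containing $z$ cancel between the arms. Differentiating $\int\phi_s\,d\bar P_{s,\theta}$ and using $E_s\phi_s=0$ gives
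$$
\tau_0'(0)=\sum_sQ_sE_s(\phi_s\ell_s). \tag{S8}
$$

### S4.3 The closure of the scores contains $\phi_s$

Let $\psi\in L_2(P_s)$ be orthogonal to every score. Put $\bar\psi(a,y,v)=\sum_m\psi(a,y,m){\rm Po}(m;v)$. Since $zF_a^{\rm out}(y)>0$, this series converges absolutely for almost every mark in stratum $s$.

For two outcome values $y,y'$ and any bounded function $\beta'$ of the mark, perturb $F=F_a^{\rm out}$ in the direction
$$
\gamma_F=\beta'\{F(y')1_{\{y\}}-F(y)1_{\{y'\}}\}.
$$
Orthogonality gives $\bar\psi(a,y,v)=\bar\psi(a,y',v)$ almost surely. Perturbations of $z$ then give $\sum_ap_a\bar\psi(a,y,v)=0$ almost surely.

After multiplication by $e^{v_0+v_1}$, each identity says that a power series in $v$ converges absolutely and vanishes on a set of positive Lebesgue measure. Choose a density point of this set with positive coordinates. The series is analytic on the open rectangle below that point, and it vanishes on a subset of positive measure there. Its coefficients are therefore all zero.

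Thus $\psi$ does not depend on $y$, and $\sum_ap_a\psi(a,m)=0$. In other words, $\psi=\xi b(M)$ for some $b$. Perturbing $\pi_s$ gives $E_s\psi=0$. By (S6), $\phi_s$ is orthogonal to every such $\psi$, so it lies in the closure of the linear space of scores.

### S4.4 Conclusion

Let $w$ be an absolutely continuous prior density on an interval, vanishing at its endpoints. The van Trees inequality (Gill and Levit, 1995) states that
$$
\int E_\theta\{\hat\tau-\tau_0(\theta)\}^2w\,d\theta\ge\frac{(\int\tau_0'w\,d\theta)^2}{\int I_Kw\,d\theta+\int(w')^2/w\,d\theta}.
$$
Take the Beta$(3,3)$ density rescaled to $|\theta|\le\zeta n^{-1/2}$. By (S7) and (S8), the limiting normalized risk is at least
$$
\frac{\{\sum_sQ_sE_s(\phi_s\ell_s)\}^2}{\sum_sR_sE_s(\ell_s^2)+C\zeta^{-2}}.
$$
Let $\zeta\to\infty$. By Section S4.3, we may then let $\ell_s\to(Q_s/R_s)\phi_s$ in $L_2(P_s)$ for every $s$. The bound tends to $V_{\rm eff}$. ∎

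## S5 Proof of Theorem 5

We use the Mecke formula (Last and Penrose, 2017, Theorem 4.1). For a Poisson population, the expected sum over patients of $F(\text{patient},\text{other patients})$ is the expected population size times $EF(\text{an independent new patient},\text{the population})$.

Given the mark of a profile, this formula yields
$$
E\{S_xb(M_x)\}=\pi_s(v_0+v_1)E\{b(M_x+1_1)-b(M_x+1_0)\}=\pi_sE\sum_{j:X_j=x}\Delta_jb ,
$$
which proves (5).

Given the mark, $M_x$ has independent Poisson coordinates with means $v+O(t_K)$. For bounded $f$, the formula therefore shows that $n_s^{-1}\sum_{i\in s}f(A_i,Y_i,M_{X_i})$ has mean tending to $E_sf$. Its variance is $O(1/n)$. Every $m$ has positive probability under (3), so $\hat b_s(m)\to b_s(m)$ and $\hat\mu_s(m)\to\mu_s(m)$ in probability. These quantities are bounded by one, so the convergence also holds in $L_2$.

**Estimated functions.** Define the linear maps
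$$
Z_s(b)=\frac{\pi_s}{n_s}\sum_{j\in s}\Delta_jb,\qquad
U_s(b)=\frac1{n_s}\sum_{i\in s}\xi_ib(M_{X_i})-Z_s(b).
$$
By (5), $EU_s(b)=0$ for fixed bounded $b$. Also, $Z_s(b)-EZ_s(b)=O_p(K^{-1/2})=o_p(n^{-1/2})$, and $EZ_s(b)\to E_s(\xi b)$.

Let $\iota_m$ be the indicator of the count vector $m$. Put $\gamma_m^2=(1+|m|^2)P(O\ge|m|-2)$, where $O$ is Poisson with mean $k$. Then $\sum_m\gamma_m<\infty$. Applying the Mecke formula once and twice gives
$$
E\{T_x^2\iota_m(M_x)\}\le Ct_K\gamma_m^2 .
$$
Moreover, $|\sum_{j:X_j=x}\Delta_j\iota_m|\le|m|\,1(|M_x|=|m|)$. By independence of profiles,
$$
\|U_s(\iota_m)\|_2\le C\gamma_mn^{-1/2},\qquad\|Z_s(\iota_m)\|_2\le C\gamma_m .
$$
The Cauchy–Schwarz inequality and dominated convergence now give
$$
E|U_s(\hat b_s-b_s)|\le Cn^{-1/2}\sum_m\gamma_m\|\hat b_s(m)-b_s(m)\|_2=o(n^{-1/2}).
$$
In the same way, $Z_s(\hat b_s-b_s)=o_p(1)$. Both conclusions also hold for $\hat\mu_s-\mu_s$.

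**Expansion.** It follows that
$$
\pi_s\hat q_s-1=-\frac{U_s(\hat b_s)}{U_s(\hat b_s)+Z_s(\hat b_s)}=-\frac{U_s(b_s)}{\rho_s^*}+o_p(n^{-1/2}).
$$
Subtract $\tau_0$ times the denominator of (6) from its numerator. The contribution of stratum $s$, divided by its expected size $n_s/\pi_s$, is
$$
\frac1{n_s}\sum_{i\in s}(\xi_iY_i-\tau_0)-U_s(\hat\mu_s)+(\pi_s\hat q_s-1)\frac1{n_s}\sum_{i\in s}\big[\xi_i\{Y_i-\hat\mu_s(M_{X_i})\}-\tau_0\big].
$$
The last average tends to $D_s$ in probability. With $b_s^*=\mu_s+(D_s/\rho_s^*)b_s$, the display equals
$$
\frac1{n_s}\sum_{i\in s}(\xi_iY_i-\tau_0)-U_s(b_s^*)+o_p(n^{-1/2})
=\frac1{n_s}\sum_{i\in s}\phi_{s,i}+Z_s(b_s^*)+o_p(n^{-1/2}).
$$
Apart from the remainder, its expectation is exactly the average effect in stratum $s$ minus $\tau_0$. These expectations sum to zero with weights $Q_s$. The fluctuation of $Z_s(b_s^*)$ is $o_p(n^{-1/2})$. The denominator of (6), divided by the expected population size, tends to one in probability. Hence
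$$
\hat\tau^{\rm ACW}-\tau_0=\sum_s\frac{Q_s}{n_s}\Big(\sum_{i\in s}\phi_{s,i}-E\sum_{i\in s}\phi_{s,i}\Big)+o_p(n^{-1/2}).
$$

The leading term is a centered sum over $K$ independent profiles. Before centering, each summand is bounded by $CT_x/n$. Profiles with $T_x\ge2$, and the squared means, contribute $O(Kt_K^2/n^2)=o(1/n)$ to the variance. Profiles with $T_x=1$ contribute $\{V_{\rm eff}+o(1)\}/n$. The fourth moments sum to $O(n^{-3})$. The Lyapunov condition therefore holds after scaling by $n^{1/2}$, and the normal limit follows.

Along a submodel with $\theta_K\to0$, identity (5) remains exact, all moment bounds are uniform, and all limits are unchanged. The same proof applies with centering at $\tau_0(\theta_K)$. ∎
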